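\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\thh}{\widehat\theta}
\newcommand{\tht}{\widetilde\theta}
\newcommand{\bhat}{\widehat b}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\bar h}
\newcommand{\pl}{\operatorname{pl}}
\newcommand{\one}{\mathbf 1}
\newcommand{\as}{\quad\text{a.s.}}
\newcommand{\norm}[1]{\lVert#1\rVert}
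\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=2pt,topsep=4pt}
\allowdisplaybreaks[1]
\title[Self-Tuning Regulation under Finite Variance Noise]{Least-Squares Self-Tuning Regulation with Unknown Input Gain under Finite Variance Noise and Unbounded References}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We analyze the unmodified {\AA}str{\"o}m--Wittenmark regulator, which estimates all coefficients of a scalar minimum-phase plant, including the input gain, by ordinary least squares. The regressor contains at least one output, and the gain estimates are assumed never to vanish. Liu recently proved stability, logarithmic regret and consistency for identifiable plants, bounded references fixed in advance, and noise with a conditional moment of order greater than two. We require only martingale difference noise whose conditional tails are dominated by a square integrable variable and whose conditional variance stays away from zero. For every reference of polynomial growth fixed in advance, and without identifiability, the estimates are strongly consistent. The cumulative squared tracking residual is almost surely $O(\log n)+o(E_n)$, where $E_n$ is the reference energy, and it is $O(\log n)$ for bounded references and polynomial trends. For centered atomless i.i.d.\ noise and deterministic references, the regulator is therefore stable and optimal if and only if the noise has finite variance and the reference has finite power. For identifiable plants with $d$ parameters, consistency and the residual bounds persist when the reference is chosen by feedback $d$ steps ahead. One step is not enough: for first-order plants with bounded atomless i.i.d.\ noise, a predictable reference that tends to zero makes the loop unstable almost surely.
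\end{abstract}
\maketitle

\section{Introduction}\label{sec:introduction}
The self-tuning regulator (STR) of {\AA}str{\"o}m and Wittenmark~\cite{AW73} fits a linear model by least squares (LS) and chooses the input that makes the predicted output equal to the reference. If the coefficients of a minimum-phase plant are known, this rule is stable and optimal as soon as the noise and the reference have finite power. A basic question about the STR is whether learning the coefficients requires more of these two signals.

The plant has one input $u_n$, one output $y_n$ and noise $w_n$, related by
\begin{equation}\label{eq:plant}
 A(z)y_{n+1}=B(z)u_n+w_{n+1},\qquad n\ge0,
\end{equation}
where $z$ is the backward shift and
\[
 A(z)\triangleq1+\sum_{i=1}^pa_iz^i,\qquad B(z)\triangleq\sum_{j=1}^qb_jz^{j-1}.
\]
The regulator knows the order bounds $p,q\ge1$. It knows none of the coefficients, and in particular neither the size nor the sign of the gain $b_1$.

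For known gain, Guo and Chen~\cite{GC91} proved stability and optimality of the STR, and Guo~\cite{Guo95} found the logarithm law for its tracking residuals. Both papers assume a conditional noise moment of order greater than two. For unknown gain they modify the gain estimate or use excitation. Finite variance noise has been treated by changing the estimator to weighted LS~\cite{BD92,Bercu95}. The difference is visible in the work of Bercu and V\'azquez on known gain and predictable references. Their theorem for weighted LS admits white noise, whereas their theorem for ordinary LS assumes the higher moment~\cite[Theorems~4.1 and~4.2]{BV08}.

For the unmodified STR with unknown gain, Kumar~\cite{Kumar90} obtained optimality under Gaussian noise for almost every parameter. The closest result to ours is that of Liu~\cite[Theorem~3.1]{Liu26}, who proved stability, a logarithmic residual bound and strong consistency without any excitation. That theorem has three groups of hypotheses. The noise has constant conditional variance and bounded conditional moments of some order $\nu>2$. The reference is bounded, and its entire path belongs to the initial $\sigma$-field. Finally, $A-1$ and $B$ are coprime and one of the order bounds is exact. We call such a plant identifiable.

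These hypotheses matter because the STR operates at the limit of LS theory. Lai and Wei~\cite{LW82} showed that LS is consistent when the smallest eigenvalue of the information matrix grows faster than the logarithm of the largest, and that it can be inconsistent when the two are comparable. Under zero reference both are of order $\log n$. With only two noise moments, the general bound on the LS error exceeds $\log n$ by an unbounded factor, and no such loss can be absorbed. A reference that reacts to the output causes a second difficulty, since it can cancel the small fluctuations from which the gain is learned.

We show that finite variance suffices. More precisely, the conditional tails of the noise need only be dominated by a square integrable variable, with conditional variance bounded away from zero. For every minimum-phase plant and every reference of polynomial growth fixed in advance, the estimates are then strongly consistent, provided that the recursion is well defined. Stability and optimal tracking hold for every such reference of finite power. The residual bound remains $O(\log n)$ for bounded references and extends to polynomial trends. For centered atomless i.i.d.\ noise, the resulting conditions on the two signals are necessary as well as sufficient.

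We also allow the reference to be produced by an outer feedback loop. For identifiable plants the same conclusions hold if each reference value is announced $p+q$ steps ahead. Some advance notice is needed. For $p=q=1$ and bounded atomless i.i.d.\ noise, we construct a reference that is announced one step ahead, tends to zero, and destabilizes the loop almost surely. This differs from the instability found by Xu and Li~\cite{XL19}, which is caused by the choice of the disturbance.

We take our overall plan from~\cite{Liu26}: examine the times at which the gain estimate is wrong, as in~\cite[Section~7]{Guo95}, and bootstrap across polynomial time scales to show that adaptation itself generates information of order $\log n$. The estimates that carry out this plan are different. When the information is small, the conditional mean of the output nearly solves a linear recurrence. We use this recurrence to prove the information bound with second moments only, and again to count the observations of large leverage. The count verifies the criterion of Jamison, Orey and Pruitt~\cite{JOP65} for weighted strong laws. It relies on the fact that solutions of recurrences without exponential growth are reproduced by filters of small Euclidean norm, an idea from the denoising theory of Juditsky and Nemirovski~\cite{JN09}.

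Section~\ref{sec:model} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:information} proves the information bound. Section~\ref{sec:stability} derives stability, consistency and the logarithm law, and Section~\ref{sec:instability} constructs the destabilizing reference. The appendices contain the probability and filter estimates.

\subsection{Notation}
We use Euclidean vector norms and write $\norm v_H^2\triangleq v^THv$. The semidefinite order is $\preceq$, and $e_i$ is the $i$th standard basis vector. For a polynomial $c$, the sum of the absolute values of its coefficients is $|c|$. For a scalar sequence $x$, put
\[
 \norm x_{2,n}^2\triangleq\sum_{t<n}x_t^2,\qquad \norm x_{\infty,n}\triangleq\max_{t<n}|x_t|,\qquad \Delta x_t\triangleq x_{t+1}-x_t,
\]
where $t<n$ means $0\le t<n$. The relation $X\lesssim Y$ means that eventually $X\le CY$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. The symbol $\pl(n)$ denotes a quantity that is $O(\log^Kn)$ for some $K$. Constants and exponents may change from line to line and may depend on the sample path, but not on times or test vectors.

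\section{Problem Formulation}\label{sec:model}
\subsection{Model and regulator}
Put $d\triangleq p+q$ and
\[
 \theta\triangleq(-a_1,\ldots,-a_p,b_1,\ldots,b_q)^T,\qquad
 \ph_n\triangleq(y_n,\ldots,y_{n-p+1},u_n,\ldots,u_{n-q+1})^T,
\]
so that $y_{n+1}=\theta^T\ph_n+w_{n+1}$. Given a reference $y_n^*$, the regulator is
\begin{gather}
 \thh_{n+1}=\thh_n+P_{n+1}\ph_n(y_{n+1}-\thh_n^T\ph_n),\qquad
 P_{n+1}^{-1}=P_n^{-1}+\ph_n\ph_n^T,\label{eq:rls}\\
 \thh_n^T\ph_n=y_{n+1}^*.\label{eq:ce}
\end{gather}
Equation~\eqref{eq:ce} determines $u_n$ when the gain estimate $\bhat_{1,n}\triangleq e_{p+1}^T\thh_n$ is nonzero. The noise is adapted to a filtration $\{\F_n\}$, and we set $w_n=0$ for $n\le0$. The initial inputs and outputs, $\thh_0$ and $P_0>0$ are $\F_0$-measurable.

\subsection{Assumptions}
Write $\sigma_n^2\triangleq\E[w_{n+1}^2\mid\F_n]$.
\begin{assumption}\label{ass:noise}
There are random variables $\omega\ge0$ with $\E\omega^2<\infty$ and $\kappa<\infty$ such that, almost surely, for all $n\ge0$ and $x\ge0$,
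\[
 \E[w_{n+1}\mid\F_n]=0,\qquad
 \Prob\{|w_{n+1}|>x\mid\F_n\}\le\kappa\,\Prob\{\omega>x\}.
\]
Moreover, $\liminf_n\sigma_n^2>0$ almost surely.
\end{assumption}
Every centered i.i.d.\ sequence with finite positive variance satisfies this assumption. So does the noise in~\cite[Assumption~2.1]{Liu26}, by Markov's inequality with $\Prob\{\omega>x\}=\min\{1,x^{-\nu}\}$.

\begin{assumption}\label{ass:plant}
We have $B(z)\ne0$ for $|z|\le1$, and $p\ge1$.
\end{assumption}
With the convention $\deg0=-\infty$, define
\begin{equation}\label{eq:k}
 k\triangleq\deg\gcd(A-1,B)+\min\{p-\deg(A-1),\ q-1-\deg B\}.
\end{equation}
The plant is \emph{identifiable} if $k=0$. This is the coprimeness and degree condition of~\cite[Assumption~2.2]{Liu26}.

\begin{assumption}\label{ass:reference}
The reference energy $E_n\triangleq\sum_{t<n}(y_{t+1}^*)^2$ is almost surely $O(n^\gamma)$ for some constant $\gamma\ge1$, and one of the following holds.
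\begin{enumerate}[label=(\alph*)]
\item The whole reference is $\F_0$-measurable.
\item The plant is identifiable, and $y_1^*,\ldots,y_{n+d}^*$ are $\F_n$-measurable for every $n\ge0$.
\end{enumerate}
\end{assumption}
Like~\cite{Guo95,Liu26}, we require the recursion to be well defined:
\begin{equation}\label{eq:defined}
 \bhat_{1,n}\ne0\quad\text{for all }n\ge0\as
\end{equation}
This is automatic if $\bhat_{1,0}\ne0$ and the conditional laws of the noise have no atoms~\cite[Appendix~B]{Liu26}. Indeed, given $\F_n$, the estimate $\bhat_{1,n+1}$ either equals $\bhat_{1,n}$ or is a nonconstant affine function of $w_{n+1}$.

\subsection{Control and identification objectives}
Let $\pi_n\triangleq\theta^T\ph_n$ and $\eps_n\triangleq\pi_n-y_{n+1}^*$, so that the tracking error is $y_{n+1}-y_{n+1}^*=\eps_n+w_{n+1}$. Extend $\pi_n$, $\eps_n$ and $y_{n+1}^*$ by zero to $n<0$. Define
\[
 R_n\triangleq\sum_{t<n}\eps_t^2,\qquad r_n\triangleq e+\sum_{t<n}\norm{\ph_t}^2.
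\]
The loop is \emph{stable} if $r_n=O(n)$ almost surely. Tracking is \emph{optimal} if
\[
 \frac1n\sum_{t=1}^n(y_t-y_t^*)^2-\frac1n\sum_{t=1}^nw_t^2\longrightarrow0\as
\]
Assumption~\ref{ass:noise} gives $\sum_{t\le n}w_t^2=O(n)$ by Lemma~\ref{lem:weighted}, so $R_n=o(n)$ implies optimal tracking. The estimates are \emph{strongly consistent} if $\thh_n\to\theta$ almost surely.

\section{Main Results}\label{sec:main}
\subsection{Stability, tracking and parameter convergence}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:noise}--\ref{ass:reference} and~\eqref{eq:defined} hold. Then the regulator~\eqref{eq:rls}--\eqref{eq:ce} has the following properties almost surely.
\begin{enumerate}
\item $\lambda_{\min}(P_n^{-1})\gtrsim\log n$ and $\thh_n\to\theta$.
\item $r_n=O(n+E_n)$ and $R_n=O(\log n)+o(E_n)$. In particular, if $E_n=O(n)$, the loop is stable and tracking is optimal.
\item If $\Gamma(z)y_n^*=O(\sqrt{\log n})$ for some nonzero polynomial $\Gamma$, then $R_n=O(\log n)$.
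\end{enumerate}
\end{theorem}
Sections~\ref{sec:information} and~\ref{sec:stability} contain the proof.

\begin{remark}
Case~(a) with $\Gamma=1$ contains~\cite[Theorem~3.1]{Liu26} for all $d\ge2$, since an identifiable plant with $d\ge2$ has $p\ge1$. We leave out only the elementary one-parameter model $p=0$, $q=1$. Part~(iii) also covers stationary Gaussian references independent of the noise, ramps, and sinusoids with polynomial amplitudes. The regulator does not use $\Gamma$.
\end{remark}

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{ass:plant} hold, and let the reference and the initial data be deterministic, with $\bhat_{1,0}\ne0$. Suppose that the noise is i.i.d.\ with mean zero and no atoms. Then the loop is stable with optimal tracking if and only if
\[
 \E w_1^2<\infty\qquad\text{and}\qquad E_n=O(n).
\]
\end{corollary}

\begin{remark}
The tail condition in Assumption~\ref{ass:noise} cannot be replaced by $\sigma_n^2=1$. There are independent centered atomless variables of unit variance with $\Prob\{w_n^2\ge n\log n\}\gtrsim1/(n\log n)$. For them $w_n^2/n$ is almost surely unbounded, and no input makes~\eqref{eq:plant} stable.
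\end{remark}

\subsection{Logarithm law}
The order $\log n$ in Theorem~\ref{thm:main} is exact. The constant is given by the matrix $D_n$ in~\eqref{eq:D}, which is determined by the plant and the reference.
\begin{theorem}\label{thm:log}
Let the conditions of Theorem~\ref{thm:main} hold, with case~\textup{(a)} of Assumption~\ref{ass:reference}. Suppose that almost surely the reference is bounded and $\sigma_n^2\to\sigma^2$. Then
\[
 R_n\sim\sigma^2\log\det D_n\as
\]
Under zero reference, $R_n\sim(d-1-k)\sigma^2\log n$ almost surely.
\end{theorem}
For $k=0$ and a conditional noise moment of order greater than two, a logarithm law with a finer remainder is in~\cite[Theorem~3.7]{Liu26}. Corollary~\ref{cor:iff} and Theorem~\ref{thm:log} are proved in Section~\ref{sec:proofs}.

\subsection{References announced one step ahead}
The control law only needs $y_{n+1}^*$ to be known at time $n$. This does not suffice for stability.
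\begin{theorem}\label{thm:unstable}
Let $p=q=1$ and $b_1\ne0$, and fix deterministic initial data with $\bhat_{1,0}\ne0$. Let the noise be i.i.d.\ with mean zero, no atoms and $|w_1|\le1$. There is a reference with $|y_n^*|\le1$ and $y_n^*\to0$, each $y_{n+1}^*$ being a function of $w_1,\ldots,w_n$, such that
\[
 \liminf_{n\to\infty}|\bhat_{1,n}|=0,\qquad
 \limsup_{n\to\infty}\frac1n\sum_{t=1}^ny_t^2=\infty\as
\]
\end{theorem}
The proof is in Section~\ref{sec:instability}. These plants are identifiable and have $d=2$, so for them the advance notice in Assumption~\ref{ass:reference}(b) is the shortest possible.

\section{Information Growth}\label{sec:information}
The conditions of Theorem~\ref{thm:main} are in force in this section and the next. By the reduction in Appendix~\ref{app:probability}, we may assume that $\kappa=1$ and that $\sigma_n^2$ has a deterministic positive lower bound after a deterministic time. In particular, $\sigma_n^2\le\bar\sigma^2\triangleq\E\omega^2$.

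We use countably many almost sure estimates and argue on a path where all of them hold. Sets of times and test vectors may therefore depend on the whole path.

\subsection{LS identities and regressor decomposition}
Put $M_n\triangleq P_n^{-1}$, $\lambda_n\triangleq\lambda_{\min}(M_n)$, $\tht_n\triangleq\thh_n-\theta$ and
\begin{gather*}
 V_n\triangleq\norm{\tht_n}_{M_n}^2,\qquad h_n\triangleq\norm{\ph_n}_{P_n}^2,\qquad
 \hb_n\triangleq\frac{h_n}{1+h_n}=\norm{\ph_n}_{P_{n+1}}^2,\\
 Q_n\triangleq\sum_{t<n}\frac{\eps_t^2}{1+h_t},\qquad
 \Lambda_n\triangleq\sum_{t<n}\hb_tw_{t+1}^2,\qquad
 \ell_n\triangleq\log\frac{\det M_n}{\det M_0}=\sum_{t<n}\log(1+h_t).
\end{gather*}
Then $\hb_t\le\Delta\ell_t$ and $\ell_n\lesssim\log r_n$. By~\eqref{eq:ce}, $\eps_n=-\tht_n^T\ph_n$, so $\eps_n^2\le h_nV_n$. The normal equation is
\begin{equation}\label{eq:normal}
 M_n\tht_n=S_n\triangleq M_0\tht_0+\sum_{t<n}\ph_tw_{t+1}.
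\end{equation}
The energy identity~\eqref{eq:general-energy} and Lemma~\ref{lem:martingale}(i) give
\begin{equation}\label{eq:energy}
 V_n+Q_n=\Lambda_n+O(1+Q_n^{2/3}),\qquad V_n+Q_n+\Lambda_n\lesssim\log^{3/2}r_n.
\end{equation}

Associate with $v\in\R^d$ the polynomials $F_v(z)=\sum_{i\le p}v_iz^{i-1}$ and $G_v(z)=\sum_{j\le q}v_{p+j}z^{j-1}$. Thus $v^T\ph_t=F_v(z)y_t+G_v(z)u_t$, $zF_\theta=1-A$ and $G_\theta=B$. Define
\[
 W_v\triangleq F_vB-G_vF_\theta,\qquad T_v\triangleq zW_v+G_v.
\]
Their degrees are at most $d-2$ and $d-1$, and the linear map $v\mapsto(W_v,T_v)$ is injective. From $B(z)u_t=\pi_t-F_\theta(z)y_t$ and $y_t=w_t+\pi_{t-1}$ we obtain
\begin{equation}\label{eq:polynomial}
 B(z)v^T\ph_t=W_v(z)w_t+T_v(z)\pi_t,\qquad t\ge d.
\end{equation}
Define $\ph_t^w$ and the stable filter $\mathcal T$, with zero initial histories, by $v^T\ph_t^w=(W_v/B)w_t$ and $v^T(\mathcal Tx)_t=(T_v/B)x_t$. Then
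\begin{equation}\label{eq:decomposition}
 \ph_t=\ph_t^w+\psi_t,\qquad \psi_t=(\mathcal T\pi)_t+\iota_t,
\end{equation}
where $\iota_t$ decays exponentially.

Let $\mathcal K\triangleq\{v:W_v=0\}$ and let $\Pi$ be the orthogonal projection onto $\mathcal K^\perp$. We have $\theta\in\mathcal K$, $e_1\notin\mathcal K$ and $\ph_t^w\in\mathcal K^\perp$. By Lemma~\ref{lem:weighted} and~\eqref{eq:decomposition},
\begin{equation}\label{eq:upper}
 \norm{\ph_n^w}^2=o(n),\qquad \sum_{t<n}(v^T\ph_t^w)^2\lesssim n\norm{\Pi v}^2,\qquad r_n\lesssim n+E_n+R_n.
\end{equation}

To describe $\mathcal K$, write $(F_\theta,B)=c_\theta\cdot(F^\circ,G^\circ)$ with $F^\circ,G^\circ$ coprime and $c_\theta(0)=1$. The vectors of $\mathcal K$ correspond exactly to the pairs $c\cdot(F^\circ,G^\circ)$ with $\deg c\le k$, where $k$ is given by~\eqref{eq:k}. Hence $\dim\mathcal K=k+1$. With $\zeta_t\triangleq F^\circ(z)y_t+G^\circ(z)u_t$, such a vector satisfies
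\begin{equation}\label{eq:kernel}
 v^T\ph_t=c(z)\zeta_t,\qquad |c|\asymp\norm v.
\end{equation}
In particular $\pi_t=c_\theta(z)\zeta_t$, and $\zeta_t,\ldots,\zeta_{t-k}$ are fixed linear functions of $\ph_t$.

\subsection{Growth bounds before stability}
We call an infinite set of times $n$
\begin{itemize}[leftmargin=*]
\item \emph{regular} if $\log r_n=O(\log n)$ along it;
\item \emph{calm} if $\max_{t<n}h_t=\pl(n)$ along it;
\item \emph{structured} if it is regular and there are real polynomials $c_n$ of bounded degree with $|c_n|=1$ and $\norm{c_n(z)\pi}_{\infty,n}=\pl(n)$ along it.
\end{itemize}
Since $R_n\le(1+\max_{t<n}h_t)Q_n$, equations~\eqref{eq:energy} and~\eqref{eq:upper} show that a calm set is regular and that along it
\begin{equation}\label{eq:calm}
 R_n=\pl(n),\qquad r_t\lesssim t^\gamma+\pl(n)\quad(t\le n).
\end{equation}

\begin{lemma}\label{lem:regular}
Let $\mathcal B\triangleq\{n:|\bhat_{1,n}|\le|b_1|/2\}$. If $\mathcal B$ is infinite, it is regular. If $\mathcal B$ is finite, the set of all times is regular.
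\end{lemma}
\begin{proof}
Let $t<n$. The coordinates of $\ph_t$ other than $u_t$ have squared norm $O(r_t+n)$. If $n\in\mathcal B$, we bound $u_t$ by using $(\tht_n^T\ph_t)^2\le V_n$, $\norm{\tht_n}^2\lesssim V_n$ and $|\bhat_{1,n}-b_1|\ge|b_1|/2$. If $\mathcal B$ is finite, we use~\eqref{eq:ce}, $\norm{\tht_t}^2\lesssim V_t$ and $\inf_t|\bhat_{1,t}|>0$. In both cases~\eqref{eq:energy} gives $\norm{\ph_t}^2\lesssim(r_t+n^\gamma)\log^2r_n$. By~\eqref{eq:upper}, there is a constant $C\ge2$ such that $\Theta\triangleq Cn^\gamma\log^2r_n$ satisfies
\[
 \eps_t^2\le\Theta\max\{1,\eps_0^2,\ldots,\eps_{t-1}^2\},\qquad V_t\le\Theta,\qquad t<n.
\]
Define $j\ge0$ by $\Theta^j\le\max\{1,\norm\eps_{\infty,n}^2\}<\Theta^{j+1}$. For $1\le i\le j$, the first time with $\eps_t^2\ge\Theta^i$ has $\eps_t^2<\Theta^{i+1}$. These $j$ times are thus distinct, and the $i$th has $h_t\ge\eps_t^2/V_t\ge\Theta^{i-1}$. Consequently
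\[
 \tfrac12j(j-1)\log\Theta\le\ell_n\lesssim\log r_n\lesssim(j+1)\log\Theta.
\]
So $j$ is bounded, and $\log r_n\lesssim\log n+\log\log r_n$.
\end{proof}

The next lemma shows that the noise excites $\mathcal K^\perp$ even in the presence of bursts.
\begin{lemma}\label{lem:excitation}
Uniformly in $v$ and in the times $n$ with $\log r_n\le n^{1/4}$,
\begin{equation}\label{eq:excitation}
 n\norm{\Pi v}^2\lesssim(1+Q_n/\lambda_n)\norm v_{M_n}^2.
\end{equation}
Along a regular set, $t\norm{\Pi v}^2\le\pl(n)\norm v_{M_t}^2$ for all $t\le n$.
\end{lemma}
\begin{proof}
Let $X$ consist of the $t<n$ such that $t<d$ or $h_{t-j}>1$ for some $0\le j<d$. Then $\#X\lesssim1+\ell_n$, so $\#X\le n^{1/3}$ for large $n$. Write $\sum'$ for the sum over $t<n$ outside $X$. By~\eqref{eq:polynomial},
\[
 \Xi^2\triangleq{\sum}'\bigl(W_v(z)w_t+T_v(z)y_{t+1}^*\bigr)^2\lesssim\norm v_{M_n}^2+Q_n\norm v^2.
\]
Let $\chi_t$ be the bounded martingale differences in~\eqref{eq:chi}. For $0\le i,j\le d-2$,
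\begin{equation}\label{eq:instrument}
 {\sum}'\chi_{t-i}w_{t-j}=n\one\{i=j\}+o(n).
\end{equation}
For the full sum this follows from Lemma~\ref{lem:martingale}(i), applied to the more recent factor when $i\ne j$ and to the centered product when $i=j$. The terms in $X$ contribute $O(\sqrt{n\,\#X})$.

For $t\ge d$ and $i\le d-2$, the vector $(y_{t+1}^*,\ldots,y_{t-d+2}^*)$ is $\F_{t-i-1}$-measurable. Apply~\eqref{eq:aps} to these vectors and $\chi_{t-i}$, with $\delta=e^{-\sqrt n}$, separately for each possible value of $X$. There are at most $(n+1)^{n^{1/3}}$ such values. By the Borel--Cantelli lemma, uniformly in $X$ and $v$,
\[
 \Bigl|{\sum}'\chi_{t-i}T_v(z)y_{t+1}^*\Bigr|
 \lesssim n^{1/4}\Bigl(\norm v^2+{\sum}'(T_v(z)y_{t+1}^*)^2\Bigr)^{1/2}
 \lesssim n^{1/4}\bigl(\norm v+\Xi+\sqrt n\,|W_v|\bigr).
\]
With~\eqref{eq:instrument} and the Cauchy--Schwarz inequality, this gives
\[
 n|W_v|\lesssim\sqrt n\,\Xi+n^{1/4}\bigl(\norm v+\Xi+\sqrt n\,|W_v|\bigr).
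\]
Hence $n|W_v|^2\lesssim\Xi^2+\norm v^2$. Since $|W_v|\asymp\norm{\Pi v}$, we obtain~\eqref{eq:excitation}. For the last assertion, use~\eqref{eq:excitation} at time $t$ if $\log r_t\le t^{1/4}$. Otherwise $t\le\log^4r_n=\pl(n)$.
\end{proof}
We often use the dual form: if $t\norm{\Pi v}^2\le a\norm v_{M_t}^2$ for all $v$, then $\norm x_{P_t}^2\le a\norm x^2/t$ for $x\in\mathcal K^\perp$.

Put $n'\triangleq n-\lceil\log n/\sqrt{\log\log n}\,\rceil$, so that $n-n'=o(\log n)$.
\begin{lemma}\label{lem:structured}
\leavevmode
\begin{enumerate}
\item A regular set along which $\lambda_n=\pl(n)$ is structured. If the plant is identifiable, then also $\norm\pi_{2,n}=\pl(n)$ along it.
\item If $n$ runs through a structured set, the times $n'$ form a calm set.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take a unit vector $v$ with $\norm v_{M_n}^2=\lambda_n$. By Lemma~\ref{lem:excitation}, $|W_v|^2\asymp\norm{\Pi v}^2=\pl(n)/n$. Thus $|T_v|\asymp1$, and~\eqref{eq:polynomial} gives $\norm{T_v(z)\pi}_{2,n}=\pl(n)$. If $k=0$, then $v=\pm\theta/\norm\theta+o(1)$, so $T_v=\pm B/\norm\theta+o(1)$. Stability of $B^{-1}$ then gives $\norm\pi_{2,n}\lesssim\norm{T_v(z)\pi}_{2,n}$.

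(ii) For any polynomial $c$ with $c(0)=1$ and $t\ge\deg c$, write
\[
 \ph_t=(1-c(z))\ph_t+c(z)\ph_t^w+c(z)\psi_t.
\]
Since $\norm{\ph_j}_{P_t}\le1$ for $j<t$,
\begin{equation}\label{eq:leverage}
 \sqrt{h_t}\lesssim|c|\Bigl(1+\max_{0\le j\le\deg c}\norm{\ph_{t-j}^w}_{P_t}\Bigr)+\lambda_t^{-1/2}\norm{c(z)\pi}_{\infty,t+1}.
\end{equation}
Apply Lemma~\ref{lem:factor} to $c_n$ with $\rho=1/\log n$ and $m=n'$. Its remainder tends to zero, because $\rho^{n-n'}$ decays faster than every power of $n$. We obtain $c$ with $c(0)=1$, $|c|=\pl(n)$ and $\norm{c(z)\pi}_{\infty,n'}=\pl(n)$. The noise term in~\eqref{eq:leverage} is $\pl(n)$ by Lemma~\ref{lem:excitation} and~\eqref{eq:upper}. Thus $h_t=\pl(n)$ for $t<n'$.
\end{proof}

\subsection{Comparison with a fixed design}
In case~(a) of Assumption~\ref{ass:reference}, let $\ph^*$ be the output of $\mathcal T$ with input $\{y_{t+1}^*\}$. Otherwise put $\ph^*=0$. The matrices
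\begin{equation}\label{eq:D}
 D_n\triangleq I+n\Pi+\sum_{t<n}\ph_t^*(\ph_t^*)^T
\end{equation}
are $\F_0$-measurable and satisfy $\log n\le\log\det D_n\lesssim\log n$. For $t\ge2$, put $L_t\triangleq\exp(\log^{1/4}t)$ and define the events
\[
 \mathcal C_t\triangleq\{L_t^{-1}D_t\preceq M_t\preceq L_tD_t\},\qquad
 \mathcal E_t\triangleq\mathcal C_t\cap\{V_t>\sqrt{\log t}\}.
\]
Let $m_j$ be the first $t\ge2$ with $\log\det D_t\ge j^8$.

\begin{lemma}\label{lem:comparison}
\leavevmode
\begin{enumerate}
\item Consider a calm set, and suppose that case~\textup{(a)} holds or that $\lambda_n=\pl(n)$ along it. Then $M_t\preceq\pl(n)D_t$ and $D_t\preceq\pl(n)M_t$ for all $t\le n$. In particular, for fixed $\alpha>0$ and large $n$, the event $\mathcal C_t$ occurs for all $n^\alpha\le t\le n$.
\item Almost surely, $\sum_{2\le t<n}\one_{\mathcal E_t}/t=o(\log n)$, and only finitely many $\mathcal E_{m_j}$ occur.
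\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\sum_{t<n}\norm{\ph_t-\ph_t^w-\ph_t^*}^2=\pl(n)$, by~\eqref{eq:calm} in case~(a) and by Lemma~\ref{lem:structured}(i) otherwise. Both inequalities follow from~\eqref{eq:upper}, Lemma~\ref{lem:excitation} and the triangle inequality.

(ii) Fix $t$ and put $D=D_t/L_t$, $U_j=S_j^T(M_j+D)^{-1}S_j$. By~\eqref{eq:general-energy},
\[
 \E[U_{j+1}\mid\F_j]\le U_j+\bar\sigma^2\Delta\log\det(M_j+D).
\]
Let $\tau$ be the smaller of $t$ and the first $j$ for which $M_{j+1}\preceq L_t^2D$ fails. It is a stopping time, since $M_{j+1}$ is $\F_j$-measurable. On $\mathcal C_t$ we have $\tau=t$ and $V_t\le2U_t$. Therefore
\[
 \E[V_t\one_{\mathcal C_t}\mid\F_0]\le2\E[U_\tau\mid\F_0]\le2V_0+2\bar\sigma^2d\log(1+L_t^2),
\]
and $\Prob(\mathcal E_t\mid\F_0)\lesssim\log^{-1/4}t$. Hence $\sum_t\one_{\mathcal E_t}/(t\log t)<\infty$, and Kronecker's lemma gives the first assertion. The times $m_j$ are $\F_0$-measurable with $\log m_j\gtrsim j^8$, so the Borel--Cantelli lemma gives the second.
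\end{proof}

\subsection{Information lower bound}
\begin{lemma}\label{lem:information}
Along every calm set and every structured set, $\lambda_n\gtrsim\log n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:structured}(ii) and monotonicity of $\lambda_n$, it suffices to treat calm sets. Put $m=\lfloor n^{1/(8\gamma)}\rfloor$. We prove that along every calm set
\begin{equation}\label{eq:bootstrap}
 \log n\lesssim\lambda_n\bigl(1+\sqrt{\log n}/\lambda_m\bigr).
\end{equation}
Since $\lambda_m\ge\lambda_0$, this first gives $\lambda_n\gtrsim\sqrt{\log n}$ along every calm set. The times $m$ also form a calm set, so $\lambda_m\gtrsim\sqrt{\log n}$, and~\eqref{eq:bootstrap} then proves the lemma. In proving~\eqref{eq:bootstrap} we may assume $\lambda_n\le\log n$.

\emph{Step 1: an approximate recurrence.}
Take a unit vector $v$ with $\norm v_{M_n}^2=\lambda_n$. We have $\norm{\Pi v}^2=\pl(n)/n$ by Lemma~\ref{lem:excitation}, and $r_{m^3}\lesssim n^{3/8}$ by~\eqref{eq:calm}. So $v-\Pi v\in\mathcal K$ has norm tending to one and satisfies $\sum_{t<m^3}((v-\Pi v)^T\ph_t)^2\lesssim\lambda_n$. Apply Lemma~\ref{lem:factor} with $\rho=1/2$ to its polynomial in~\eqref{eq:kernel}. The values of $\zeta$ at negative times contribute only $O(1)$. We obtain a polynomial $c$ with $c(0)=1$, degree at most $k$ and all zeros in $1/2\le|z|\le2$, such that
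\begin{equation}\label{eq:xi}
 \xi_t\triangleq c(z)\zeta_t,\qquad \sum_{t=0}^{m^2}\xi_t^2\lesssim\lambda_n.
\end{equation}
The coefficients of $c$ are bounded, and its leading coefficient is bounded away from zero.

As $c(0)=c_\theta(0)$, the difference $\pi_{t+1}-\xi_{t+1}$ is a bounded linear function of $\ph_t$. Also $y_{t+1}=w_{t+1}+\theta^T\ph_t$. Solving $\pi_{t+1}=\theta^T\ph_{t+1}$ for $u_{t+1}$ gives
\begin{equation}\label{eq:state}
 \ph_{t+1}=\mathsf e\,w_{t+1}+b_1^{-1}e_{p+1}\xi_{t+1}+H\ph_t,\qquad \mathsf e\triangleq e_1+\frac{a_1}{b_1}e_{p+1},
\end{equation}
where the matrix $H$ depends on $c$ and is bounded. Define the adapted sequences
\begin{equation}\label{eq:s-beta}
 s_t\triangleq\bhat_{1,t}/b_1,\qquad \beta_t\triangleq\thh_t^T\mathsf e=\tht_t^T\mathsf e.
\end{equation}
Since $x^T\mathsf e=W_x(0)/b_1$ for all $x$, we have $\mathsf e\in\mathcal K^\perp$. By Lemma~\ref{lem:excitation} and~\eqref{eq:energy},
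\begin{equation}\label{eq:crude}
 \beta_t^2\le\frac{\pl(n)}{t+1},\qquad V_t+\norm{\thh_t}=\pl(n),\qquad t\le n.
\end{equation}
Put
\[
 \mathcal S\triangleq\{m\le t<m^2:V_t\le\sqrt{\log t}\},\qquad \bar s\triangleq\bigl(1+\sqrt{\log n}/\lambda_m\bigr)^{1/2}.
\]
On $\mathcal S$ we have $1+|s_t|\lesssim\bar s$. We estimate $\sum_{t\in\mathcal S}|\beta_t|/\sqrt t$ from below by the normal equation and from above by the control law.

\emph{Step 2: the normal equation.}
Polynomial division gives $zc_\theta=c_1c+c_2$ with $\deg c_2<\deg c$ and bounded coefficients. For $t>k$,
\[
 w_t=y_t-\pi_{t-1}=y_t-c_2(z)\zeta_t-c_1(z)\xi_t.
\]
Here $y_t-c_2(z)\zeta_t=\bar v^T\ph_t$ for a bounded vector $\bar v$. Thus $\sum_{t<m^2}(w_t-\bar v^T\ph_t)^2=\pl(n)$. Let $Z_t\triangleq\sum_{j<t}w_jw_{j+1}$. By~\eqref{eq:normal}, uniformly for $t<m^2$,
\[
 Z_t-\sum_{j<t}w_j\tht_t^T\ph_j
 =\bar v^TM_0(\tht_t-\tht_0)+\sum_{j<t}(w_j-\bar v^T\ph_j)(w_{j+1}-\tht_t^T\ph_j)=\pl(n).
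\]
The part containing $w_{j+1}$ is bounded by Lemma~\ref{lem:martingale}(ii) with regressor $(w_j,\ph_j)$. For the other part, use the Cauchy--Schwarz inequality and $\sum_{j<t}(\tht_t^T\ph_j)^2\le V_t$.

By~\eqref{eq:state}, $\tht_t^T\ph_j=\beta_tw_j+(s_t-1)\xi_j+\tht_t^TH\ph_{j-1}$ for $j\ge1$. This identity, \eqref{eq:xi} and~\eqref{eq:crude} show that the squares of the last term sum to $\pl(n)$ over $1\le j<t$. Its sum against $w_j$ is therefore $\pl(n)$, by Lemma~\ref{lem:martingale}(ii) with regressor $\ph_{j-1}$. Hence
\begin{equation}\label{eq:Z}
 Z_t=\beta_t\sum_{j<t}w_j^2+(s_t-1)\sum_{j<t}w_j\xi_j+\pl(n).
\end{equation}
By Lemma~\ref{lem:comparison}, the sum of $1/t$ over $[m,m^2)\setminus\mathcal S$ is $o(\log n)$. Lemma~\ref{lem:occupation} thus gives $\sum_{t\in\mathcal S}|Z_t|t^{-3/2}\gtrsim\log n$. Moreover,
\[
 \sum_{m\le t<m^2}t^{-3/2}\sum_{j<t}|w_j\xi_j|\lesssim\sum_{1\le j<m^2}\frac{|w_j\xi_j|}{\sqrt j}\lesssim\sqrt{\lambda_n\log n},
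\]
because $\sum_{1\le j\le n}w_j^2/j\lesssim\log n$. Summing~\eqref{eq:Z} in absolute value with weights $t^{-3/2}$ yields
\begin{equation}\label{eq:beta-lower}
 \log n\lesssim\sum_{t\in\mathcal S}\frac{|\beta_t|}{\sqrt t}+\bar s\sqrt{\lambda_n\log n}.
\end{equation}

\emph{Step 3: the control law.}
Insert~\eqref{eq:state} in~\eqref{eq:ce} at time $t+1$. With $f_t\triangleq\thh_t^TH\ph_t-y_{t+2}^*$ and $\delta_t\triangleq(\Delta\thh_t)^T\ph_{t+1}$,
\begin{equation}\label{eq:control}
 \beta_tw_{t+1}+s_t\xi_{t+1}+f_t+\delta_t=0.
\end{equation}
By~\eqref{eq:rls}, $|\delta_t|\le\sqrt{\hb_th_{t+1}}\,|\eps_t+w_{t+1}|$. As the set is calm, $\sum_{t<n}h_t=\pl(n)$, and
\[
 \Bigl(\sum_{t<m^2}|\delta_t|\Bigr)^2\le2(R_n+\Lambda_n)\sum_{t<n}h_t=\pl(n).
\]
Equations~\eqref{eq:xi}, \eqref{eq:crude} and~\eqref{eq:control} now give $\sum_{t<m^2}f_t^2=\pl(n)$.

Let $\varsigma_t=\operatorname{sgn}\beta_t$ if $t\ge2$, $V_t\le\sqrt{\log t}$ and $|\beta_t|\le t^{-1/4}$, and let $\varsigma_t=0$ otherwise. This sequence is adapted and does not depend on $n$. By~\eqref{eq:crude}, the condition on $|\beta_t|$ holds throughout $[m,m^2)$ for large $n$. Multiply~\eqref{eq:control} by $\varsigma_t\chi_{t+1}/\sqrt t$ and sum over $m\le t<m^2$. We treat the four terms in turn.

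The first gives $\sum_{t\in\mathcal S}|\beta_t|/\sqrt t+o(1)$. Indeed, $\sum_t\varsigma_t^2\beta_t^2/t<\infty$, so by~\eqref{eq:chi} the series $\sum_t\varsigma_t\beta_t(\chi_{t+1}w_{t+1}-1)/\sqrt t$ converges. The second is $O(\bar s\sqrt{\lambda_n\log n})$ by~\eqref{eq:xi}. For the third, $\varsigma_tf_t$ is a bounded linear function of the adapted vector $\varsigma_t(\thh_t\otimes\ph_t,y_{t+2}^*)$. Lemma~\ref{lem:martingale}(ii) bounds all partial sums of $\varsigma_tf_t\chi_{t+1}$ up to $m^2$ by $\pl(n)$. After summation by parts, the third term is $\pl(n)/\sqrt m$. The fourth is also $\pl(n)/\sqrt m$. Therefore
\[
 \sum_{t\in\mathcal S}\frac{|\beta_t|}{\sqrt t}\lesssim\bar s\sqrt{\lambda_n\log n}.
\]
Together with~\eqref{eq:beta-lower}, this proves~\eqref{eq:bootstrap}.
\end{proof}

\section{Stability, Tracking and Consistency}\label{sec:stability}
Since $\norm{\tht_n}^2\le V_n/\lambda_n$, consistency requires an improvement of the bound $\log^{3/2}n$ in~\eqref{eq:energy} to $o(\log n)$ at the times when $\lambda_n$ is small.

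\subsection{A strong law for the leverages}
\begin{lemma}\label{lem:law}
Along every structured set,
\[
 \max_{j\le n}\Bigl|\sum_{t<j}\hb_t(w_{t+1}^2-\sigma_t^2)\Bigr|=o(\log n).
\]
\end{lemma}
\begin{proof}
For an integer $K\ge1$, let $\mathcal G_K$ be the set of $t\ge3$ such that $r_{t+1}\le t^K$ and $\norm{c(z)\pi}_{\infty,t+1}\le\log^Kt$ for some real $c$ with $|c|=1$ and $\deg c\le K$. The event $\{t\in\mathcal G_K\}$ belongs to $\F_t$. We claim that almost surely
\begin{equation}\label{eq:law-K}
 \sum_{t<n,\ t\in\mathcal G_K}\hb_t(w_{t+1}^2-\sigma_t^2)=o(\log n).
\end{equation}
This implies the lemma. Indeed, along a structured set,~\eqref{eq:calm} holds at $n'$. So, for some $K$ and all large $n$, the set $\mathcal G_K$ contains every time in $[\exp\sqrt{\log n},n)$. The earlier times contribute $O(\log^{3/4}n)$ by~\eqref{eq:energy} and~\eqref{eq:calm}.

To prove~\eqref{eq:law-K}, we may assume that $\mathcal G_K$ is infinite. It is then structured. Lemmas~\ref{lem:excitation} and~\ref{lem:information} and~\eqref{eq:energy} give
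\begin{equation}\label{eq:log-excitation}
 t\norm{\Pi v}^2\lesssim(\log t)\norm v_{M_t}^2,\qquad t\in\mathcal G_K.
\end{equation}
The weights in~\eqref{eq:law-K} sum to $O(\log n)$. By Lemma~\ref{lem:weighted} with $b_t=\log(e+t)$, it suffices to show that, for large $x$, the set
\[
 \mathcal X\triangleq\{t\in\mathcal G_K:\hb_t\ge(\log t)/x\}
\]
has at most $Cx+N_w(Cx)$ elements, where $N_w$ is defined in~\eqref{eq:Nw}.

Every $t\in\mathcal X$ has $\log t\le x$. If $\mathcal X$ is nonempty, let $\bar n$ be its largest element. For any $y\ge2$, the $\hb_t$ with $t\in\mathcal X\cap[y,y^4]$ sum to $O(\log y)$, and each is at least $(\log y)/x$. So $\mathcal X\cap[y,y^4]$ has $O(x)$ elements. It remains to count those of $\mathcal X'\triangleq\mathcal X\cap(x^4,\sqrt{\bar n})$, and we may assume $\bar n>x^8$.

Put $J=\lceil x^3\rceil$. Apply Lemmas~\ref{lem:factor} and~\ref{lem:reproducing}, with $\rho=1-1/J$, to the polynomial that places $\bar n$ in $\mathcal G_K$. The remainder in Lemma~\ref{lem:factor}, taken with $m=\lceil\sqrt{\bar n}\,\rceil$, is negligible because $J\le2\bar n^{3/8}$. We obtain a polynomial $\tilde c$ of degree at most $KJ<x^4$, with $\tilde c(0)=1$, whose other coefficients have squares summing to $O(1/J)$. It satisfies
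\[
 \norm{f_t}\lesssim J^{2K}\log^K\bar n\lesssim x^{7K},\qquad f_t\triangleq\tilde c(z)\psi_t,\qquad t\in\mathcal X'.
\]
By~\eqref{eq:upper} and~\eqref{eq:log-excitation}, $\sum_{j<t}(v^T\psi_j)^2\lesssim(\log t)\norm v_{M_t}^2$. The Cauchy--Schwarz inequality then gives
\[
 \norm{(1-\tilde c(z))\psi_t}_{P_{t+1}}^2\lesssim\frac{\log t}{J}\le\frac{\hb_t}{x^2},\qquad t\in\mathcal X'.
\]
If $\norm{\ph_t^w}_{P_{t+1}}^2>\hb_t/16$, then~\eqref{eq:log-excitation} implies $\norm{\ph_t^w}^2\gtrsim t/x$. At most $N_w(Cx)$ times have this property. For the other $t\in\mathcal X'$, the identity $\ph_t-f_t=\ph_t^w+(1-\tilde c(z))\psi_t$ gives $\norm{\ph_t-f_t}_{P_{t+1}}\le\frac12\sqrt{\hb_t}$. With $\eta=x^{-14K-1}$, it follows that
\[
 f_t^TP_{t+1}\ph_t\ge\hb_t/2,\qquad f_t^T(P_{t+1}+\eta I)f_t\lesssim\hb_t.
\]
Since $P_t-P_{t+1}\succeq P_{t+1}\ph_t\ph_t^TP_{t+1}$, at these times
\[
 \log\frac{\det(P_t+\eta I)}{\det(P_{t+1}+\eta I)}
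 \ge\log\Bigl(1+\frac{(f_t^TP_{t+1}\ph_t)^2}{f_t^T(P_{t+1}+\eta I)f_t}\Bigr)\gtrsim\hb_t\ge\frac{\log x}{x}.
\]
The left side is nonnegative for every $t$, and its sum over all $t$ is at most $\log\det(I+P_0/\eta)=O(\log x)$. There are thus $O(x)$ such times, which completes the count.
\end{proof}

\begin{lemma}\label{lem:error}
Along every structured set, $V_n+Q_n=O(\log n)$. If case~\textup{(a)} holds or $\lambda_n=\pl(n)$ along the set, then $V_n=o(\log n)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:law} gives $\Lambda_n\le\bar\sigma^2\ell_n+o(\log n)$, so the first assertion follows from~\eqref{eq:energy}. For the second, choose $j$ with $m_j\le n'<m_{j+1}$ and put $m=m_j$. Then $j^8\asymp\log n\asymp\log m$. Lemma~\ref{lem:comparison} applies to the calm times $n'$. For large $n$ it gives $V_m\le\sqrt{\log m}$ and
\[
 \sum_{m\le t<n}\hb_t\le\ell_{n'}-\ell_m+n-n'
 \le(j+1)^8-j^8+O(\log\log n)+n-n'=o(\log n).
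\]
Thus $\Lambda_n-\Lambda_m=o(\log n)$ by Lemma~\ref{lem:law}. Subtracting~\eqref{eq:energy} at $m$ from~\eqref{eq:energy} at $n$ gives
\[
 V_n\le V_m+\Lambda_n-\Lambda_m+O(1+Q_n^{2/3})=o(\log n).\qedhere
\]
\end{proof}

\subsection{Proofs of the convergence results}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Along every regular set,
\begin{equation}\label{eq:key}
 \lambda_n\gtrsim\log n,\qquad V_n=o(\lambda_n),\qquad Q_n=O(\lambda_n).
\end{equation}
At its times with $\lambda_n>\log^2n$, this follows from~\eqref{eq:energy}. The remaining times, if there are infinitely many, form a structured set by Lemma~\ref{lem:structured}(i), and Lemmas~\ref{lem:information} and~\ref{lem:error} apply. Hence $\tht_n\to0$ along every regular set. By Lemma~\ref{lem:regular}, $\mathcal B$ must be finite, and so the set of all times is regular. Thus~\eqref{eq:key} holds along the full sequence, which proves~(i).

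(ii) By~\eqref{eq:key}, \eqref{eq:excitation} and~\eqref{eq:upper},
\begin{equation}\label{eq:noise-leverage}
 \norm{\ph_{t-j}^w}_{P_t}\longrightarrow0\quad\text{for each fixed }j\ge0.
\end{equation}
For large $t$ with $h_t>1$, it follows that $h_t\le4\norm{\psi_t}^2/\lambda_t$, and hence $\eps_t^2\le h_tV_t=o(\norm{\psi_t}^2)$. The times with $h_t\le1$ contribute at most $2Q_n$ to $R_n$. Since $\sum_{t<n}\norm{\psi_t}^2\lesssim1+E_n+R_n$, we obtain
\[
 R_n\lesssim1+Q_n+o(E_n).
\]
At times with $E_n\ge\log^2n$, we have $Q_n=o(E_n)$ by~\eqref{eq:energy}. At the other times, $\norm\pi_{2,n}^2\le2E_n+2R_n=\pl(n)$. If there are infinitely many, they form a structured set, so $Q_n=O(\log n)$ there. This proves the bound on $R_n$, and~\eqref{eq:upper} gives the bound on $r_n$.

(iii) After division by a monomial, we may assume $\Gamma(0)=1$. Use~\eqref{eq:leverage} with $c=\Gamma$. By~\eqref{eq:key}, $\max_{j\le t}V_j=o(\lambda_t)$. With~\eqref{eq:noise-leverage}, this gives
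\[
 h_t\lesssim1+\lambda_t^{-1}\Bigl(\log t+\max_{j\le t}\eps_j^2\Bigr)\lesssim1+o(1)\max_{j\le t}h_j.
\]
Hence $h_t$ is bounded and the set of all times is calm. By~\eqref{eq:calm}, $\norm{\Gamma(z)\pi}_{\infty,n}=\pl(n)$, so this set is also structured. Lemma~\ref{lem:error} gives $R_n\lesssim Q_n=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Sufficiency is Theorem~\ref{thm:main}(ii). Conversely, stability and~\eqref{eq:plant} give $\sum_{t\le n}w_t^2=O(n)$, so $\E w_1^2<\infty$ by the strong law. Optimal tracking then gives $\sum_{t\le n}(y_t-y_t^*)^2=O(n)$, and therefore $E_n=O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
By the proof of Theorem~\ref{thm:main}(iii), $h_t$ is bounded and the set of all times is calm and structured. Also $\norm{\psi_t}^2\lesssim1+\max_{j\le t}h_jV_j=o(\lambda_t)$, so $h_t\to0$ by~\eqref{eq:noise-leverage}. Equation~\eqref{eq:energy} and Lemmas~\ref{lem:law} and~\ref{lem:error} now give
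\[
 R_n=Q_n+o(\log n)=\sum_{t<n}\sigma_t^2\hb_t+o(\log n)=\sigma^2\ell_n+o(\log n).
\]
By Lemma~\ref{lem:comparison}(i), $\ell_n=\log\det D_n+O(\log\log n)$. Under zero reference, $\det D_n=(1+n)^{d-1-k}$.
\end{proof}

\section{A Destabilizing Predictable Reference}\label{sec:instability}
The reference first stops the flow of information about the gain and waits for a large fluctuation of the noise correlation. It then uses this fluctuation to move the gain estimate through zero in small steps. A short pulse at the crossing produces a large output.

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
Let $\sigma^2=\E w_1^2$. Condition~\eqref{eq:defined} holds for every predictable reference, because the noise has no atoms. With $s_t,\beta_t$ from~\eqref{eq:s-beta}, we have $\thh_t=s_t\theta+\beta_te_1$, and~\eqref{eq:ce} reads
\begin{equation}\label{eq:first-order}
 y_{t+1}^*=s_t\pi_t+\beta_ty_t.
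\end{equation}
Thus a predictable reference can impose any adapted value of $\pi_t$. In the basis $(\theta,e_1)$, write~\eqref{eq:normal} as
\[
 \begin{pmatrix}\mu_t&g_t\\g_t&G_t\end{pmatrix}\binom{s_t-1}{\beta_t}=\binom{T_t}{U_t}.
\]
These symbols are local to this proof. The increments of $\mu_t,g_t,G_t,T_t,U_t$ are $\pi_t^2$, $\pi_ty_t$, $y_t^2$, $\pi_tw_{t+1}$ and $y_tw_{t+1}$. The Schur complement $J_t\triangleq\mu_t-g_t^2/G_t$ is nondecreasing, $J_0>0$, and
\begin{equation}\label{eq:schur}
 J_t(s_t-1)=T_t-\frac{g_t}{G_t}U_t,\qquad
 \Delta s_t=\frac{y_{t+1}-y_{t+1}^*}{J_{t+1}}\Bigl(\pi_t-\frac{g_{t+1}}{G_{t+1}}y_t\Bigr).
\end{equation}

Suppose that the reference has been defined up to a deterministic time $n_0$, and let $0<\epsilon<1$. We continue it up to a deterministic time $n_1>n_0$, with values in $[-\epsilon,\epsilon]$, so that with probability at least $1-\epsilon$
\begin{equation}\label{eq:stage}
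 |s_t|\le\epsilon\quad\text{and}\quad y_{t+1}^2\ge(t+1)/\epsilon\qquad\text{for some }n_0\le t<n_1.
\end{equation}
Repeating this with $\epsilon=2^{-i}$, $i\ge1$, proves the theorem by the Borel--Cantelli lemma. It suffices to give a rule that, with probability greater than $1-\epsilon$, reaches such a $t$ without leaving $[-\epsilon,\epsilon]$. We then switch to zero reference as soon as the rule ends or asks for an inadmissible value, and take $n_1$ large.

\emph{Phase 1.}
Use zero reference for $n_0\le t<m$. If this were continued forever, Theorem~\ref{thm:main}, started at $n_0$, would give $s_t\to1$, $\beta_t\to0$ and $\lambda_t\to\infty$. By~\eqref{eq:first-order}, $|\pi_t|\le o(1)(1+|\pi_{t-1}|)$, so $\pi_t\to0$. Also $T_t/\mu_t\to0$ by Lemma~\ref{lem:martingale}(i).

\emph{Phase 2.}
From time $m$, impose $\pi_t=0$. Then $\mu_t,g_t,T_t$ stay constant and $y_t=w_t$ for $t>m$. With $H_t\triangleq G_t-g_m^2/\mu_m$,
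\[
 H_t\beta_t=H_m\beta_m+\sum_{m\le j<t}y_jw_{j+1}.
\]
Summation by parts gives
\[
 \sup_{t\ge m}|\beta_t|\le|\beta_m|+2\sup_{t\ge m}\Bigl|\sum_{m\le j<t}\frac{y_jw_{j+1}}{H_{j+1}}\Bigr|.
\]
Given $\F_m$, this martingale has second moments at most $1/H_m$, and $H_m\gtrsim\lambda_m$. By Doob's inequality, we can fix $m$ such that the following holds with probability greater than $1-\epsilon/2$: $T_m/\mu_m>-1/2$, and the reference $\beta_ty_t$ stays in $[-\epsilon,\epsilon]$ however long this phase lasts.

\emph{Phase 3.}
Fix $\delta=\min\{1,\epsilon^{3/2}J_0/7\}$. For $K>0$ and $m'>m$, end Phase~2 at the first time $\tau\ge m'$ with $U_\tau\ge K\sqrt\tau$. During Phase~2, $U_t=Z_t+O(1)$, where $Z_t=\sum_{j<t}w_jw_{j+1}$. The central limit theorem for $1$-dependent sequences and the zero--one law give $\limsup Z_t/\sqrt t=\infty$. So $\tau$ is finite. For $\tau\le t<2\tau$, impose
\[
 \pi_t=\delta w_t/\sqrt\tau.
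\]
The following estimates hold almost surely as $m'\to\infty$, uniformly for $\tau\le t\le2\tau$. By the strong law,
\begin{gather*}
 \mu_t\le\mu_m+1,\qquad G_t=\sigma^2t+o(\tau),\qquad
 \sqrt\tau\,\frac{g_t}{G_t}=\delta\,\frac{t-\tau}{t}+o(1),\\
 T_t=T_m+\delta\,\frac{Z_t-Z_\tau}{\sqrt\tau},\qquad U_t=U_\tau+Z_t-Z_\tau+o(\sqrt\tau).
\end{gather*}
Since $Z_t=O(t^{2/3})$, equation~\eqref{eq:schur} gives $s_t=O(\tau^{1/6})$, and then $\beta_t=(U_t-g_t(s_t-1))/G_t=O(\tau^{-1/3})$. The reference~\eqref{eq:first-order} is thus $o(1)$ in this phase. The second identity in~\eqref{eq:schur} gives, for large $m'$,
\begin{equation}\label{eq:step}
 |\Delta s_t|\le\frac{2\delta}{J_0\sqrt\tau},\qquad \tau\le t<2\tau.
\end{equation}
As $g_\tau=g_m$, we have $s_\tau\to1+T_m/\mu_m$, which exceeds $1/2$ on the event of Phase~2. At the other end, put $\eta=(Z_{2\tau}-Z_\tau)/\sqrt\tau$, so that $\E\eta^2\le1$. By~\eqref{eq:schur},
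\[
 J_{2\tau}s_{2\tau}\le\mu_m+1+T_m+\delta\eta-\bigl(\delta/2+o(1)\bigr)\bigl(K+\eta+o(1)\bigr).
\]
Choose $K$ large and then $m'$ large. With probability greater than $1-\epsilon$, all reference values so far are admissible, $s_\tau>0>s_{2\tau}$, \eqref{eq:step} holds, and $|\beta_ty_t|\le3\epsilon/8$ on $[\tau,2\tau]$.

On this event there is a first $t\in[\tau,2\tau]$ with $|s_t|\le2\delta/(J_0\sqrt\tau)$. Interrupt Phase~3 at that stopping time and set $y_{t+1}^*=\epsilon$. By~\eqref{eq:first-order}, for large $m'$,
\[
 |y_{t+1}|\ge\frac{5\epsilon J_0\sqrt\tau}{16\delta}-1\ge\frac{\epsilon J_0\sqrt\tau}{4\delta}.
\]
Since $t+1\le3\tau$, the choice of $\delta$ gives~\eqref{eq:stage}.
\end{proof}

\section{Conclusion}
For minimum-phase plants with $p\ge1$, centered atomless i.i.d.\ noise and deterministic references, the unmodified STR is stable and optimal under the same signal conditions as the controller that knows the plant: finite noise variance and finite reference power. Consistency and logarithmic residual growth hold under the martingale and reference conditions of Theorem~\ref{thm:main}. The timing of the reference does matter. For identifiable plants, $d$ steps of notice suffice, and for first-order plants one step does not. We do not know the shortest sufficient notice when $d>2$, or whether any finite notice suffices without identifiability. We have not extended the convergence rates and distributional limits of~\cite{Liu26} to this setting.

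\appendix
\section{Probability and LS Estimates}\label{app:probability}
We first make the constants in Assumption~\ref{ass:noise} deterministic. For an integer $j$, consider the first $n$ at which the tail bound fails with $j$ in place of $\kappa$, or at which $n\ge j$ and $\sigma_n^2<1/j$. On an enlarged space, replace $w_{n+1},w_{n+2},\ldots$ by independent standard normal variables, and leave the reference process unchanged. The modified system satisfies~\eqref{eq:defined} and all assumptions, with $\kappa=1$, a new $\omega$, and $\sigma_n^2\ge1/j$ for $n\ge j$. It coincides with the original system on an event whose probability tends to one as $j\to\infty$. So it suffices to treat the modified system.

The tail bound then provides a constant $a$ such that $\bar w_n\triangleq w_n\one\{|w_n|\le a\}$ satisfies $\E[\bar w_{n+1}^2\mid\F_n]\ge1/(2j)$ for $n\ge j$. Put $\chi_n=0$ for $n\le j$. For $n\ge j$, define
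\begin{equation}\label{eq:chi}
 \chi_{n+1}\triangleq\frac{\bar w_{n+1}-\E[\bar w_{n+1}\mid\F_n]}{\E[\bar w_{n+1}^2\mid\F_n]},
 \qquad\text{so that}\quad \E[\chi_{n+1}w_{n+1}\mid\F_n]=1.
\end{equation}
These are bounded martingale differences, hence conditionally sub-Gaussian. The self-normalized inequality of~\cite[Theorem~1]{APS11} therefore reads as follows. For adapted vectors $x_t$, $G_n=I+\sum_{t<n}x_tx_t^T$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:aps}
 \Bigl\|\sum_{t<n}x_t\chi_{t+1}\Bigr\|_{G_n^{-1}}^2\le C\log\frac{\sqrt{\det G_n}}{\delta}\qquad\text{for all }n,
\end{equation}
where $C$ depends only on the bound for $\chi$.

We also use the classical LS energy identity; see~\cite{LW82,Guo95}. Let $G_0>0$, $G_{t+1}=G_t+x_tx_t^T$ and $Y_{t+1}=Y_t+x_t\eta_{t+1}$. Put $U_t=Y_t^TG_t^{-1}Y_t$, $g_t=x_t^TG_{t+1}^{-1}x_t$ and $f_t=x_t^TG_t^{-1}Y_t$. The matrix inversion lemma gives
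\begin{equation}\label{eq:general-energy}
 \Delta U_t=g_t\eta_{t+1}^2-(1-g_t)(f_t^2-2f_t\eta_{t+1}),\qquad 0\le g_t\le\min\{1,\Delta\log\det G_t\}.
\end{equation}

\begin{lemma}\label{lem:martingale}
Let $\eta_t$ be martingale differences with bounded conditional variances.
\begin{enumerate}
\item For adapted scalars $f_t$ and $g_t\ge0$, almost surely,
\[
 \Bigl|\sum_{t<n}f_t\eta_{t+1}\Bigr|\lesssim1+\Bigl(\sum_{t<n}f_t^2\Bigr)^{2/3},\qquad
 \sum_{t<n}g_t\eta_{t+1}^2\lesssim1+\Bigl(\sum_{t<n}g_t\Bigr)^{3/2}.
\]
\item For adapted vectors $x_t$, almost surely, uniformly in $v$ and $n$,
\[
 \Bigl(\sum_{t<n}v^Tx_t\eta_{t+1}\Bigr)^2\lesssim\Bigl(\norm v^2+\sum_{t<n}(v^Tx_t)^2\Bigr)\log^{3/2}\Bigl(e+\sum_{t<n}\norm{x_t}^2\Bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The sums $\sum_tf_t^2(1+\sum_{j\le t}f_j^2)^{-4/3}$ and $\sum_tg_t(1+\sum_{j\le t}g_j)^{-3/2}$ are at most $3$. Hence the series $\sum_tf_t\eta_{t+1}(1+\sum_{j\le t}f_j^2)^{-2/3}$ and $\sum_tg_t\eta_{t+1}^2(1+\sum_{j\le t}g_j)^{-3/2}$ converge almost surely. Summation by parts gives~(i). For~(ii), sum~\eqref{eq:general-energy} with $G_0=I$ and $Y_0=0$. By~(i), the cross term is absorbed by $\sum(1-g_t)f_t^2$ up to $O(1)$, and $U_n\lesssim1+(\log\det G_n)^{3/2}$. Finally, $(v^TY_n)^2\le\norm v_{G_n}^2U_n$.
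\end{proof}

The next lemma is a martingale form of the truncation argument in~\cite{JOP65}. For $x>0$, put
\begin{equation}\label{eq:Nw}
 N_w(x)\triangleq\#\{t\ge1:\norm{\ph_t^w}^2\ge t/x\}.
\end{equation}
\begin{lemma}\label{lem:weighted}
Let $g_t\in[0,1]$ be adapted, let $1\le b_t\uparrow\infty$ be deterministic, and put $N(x)\triangleq\#\{t:g_t\ge b_t/x\}$. Almost surely on the event that $N(x)\le Cx+N_w(Cx)$ for some $C$ and all large $x$,
\[
 \sum_{t<n}g_t(w_{t+1}^2-\sigma_t^2)=o\Bigl(b_n+\sum_{t<n}g_t\Bigr).
\]
In particular, $\sum_{t\le n}w_t^2=O(n)$ and $w_n^2=o(n)$ almost surely.
\end{lemma}
\begin{proof}
There are deterministic $C_0$ and $\varrho<1$ with $\norm{\ph_t^w}^2\le C_0\max_{j\ge0}\varrho^jw_{t-j}^2$. Hence
\[
 \E N_w(x)\le\sum_{j\ge0}\sum_{t\ge1}\Prob\{C_0\varrho^jx\omega^2\ge t\}\le\frac{C_0\bar\sigma^2}{1-\varrho}\,x.
\]
Let $\E_\omega$ denote integration with respect to the law of $\omega$ alone. Termwise integration gives
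\[
 \sum_t\E_\omega\min\{1,g_t^2\omega^4/b_t^2\}=2\,\E_\omega\Bigl[\omega^4\int_{\omega^2}^\infty N(x)x^{-3}\,dx\Bigr].
\]
The right side is finite if $N(x)$ is replaced by $Cx$. It has finite expectation if $N(x)$ is replaced by $N_w(Cx)$ with $C$ an integer. As $N$ is locally bounded and vanishes on $(0,1)$, the sum is almost surely finite on the stated event.

Put $X_t=g_tw_{t+1}^2/b_t$ and $X_t'=X_t\one\{X_t\le1\}$. By tail domination, $\sum_t\E[\min\{1,X_t^2\}\mid\F_t]<\infty$ on that event. The conditional Borel--Cantelli lemma and~\cite[Theorem~2.17]{HH80} show that eventually $X_t=X_t'$ and that $\sum_t(X_t'-\E[X_t'\mid\F_t])$ converges. Moreover,
\[
 0\le g_t\sigma_t^2-b_t\E[X_t'\mid\F_t]\le g_t\E[\omega^2\one\{\omega^2>b_t\}]=o(g_t).
\]
Kronecker's lemma proves the first assertion. For the last one, take $g_t=1$ and $b_t=t+1$.
\end{proof}

\begin{lemma}\label{lem:occupation}
Let $Z_t=\sum_{j<t}w_jw_{j+1}$. There is $\alpha>0$ such that almost surely
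\[
 \sum_{m\le t<m^2}\frac1t\,\one\{|Z_t|\ge\alpha\sqrt t\}\gtrsim\log m.
\]
\end{lemma}
\begin{proof}
Let $s=2^{j-1}$ be large and $2^j\le t<2^{j+1}$. Work conditionally on $\F_s$, on the event $w_s^2\le s$; the constants in this paragraph are deterministic. Orthogonality gives $\E(Z_t-Z_s)^2\lesssim t$. The truncation preceding~\eqref{eq:chi} shows that $\E[|w_{i+1}|^{3/2}\mid\F_i]$ is bounded away from zero for large $i$. By Burkholder's inequality~\cite[Theorem~2.10]{HH80} and concavity,
\[
 \E|Z_t-Z_s|^{3/2}\gtrsim\E\Bigl(\sum_{s\le i<t}w_i^2w_{i+1}^2\Bigr)^{3/4}
 \ge t^{-1/4}\sum_{s<i<t}\E|w_iw_{i+1}|^{3/2}\gtrsim t^{3/4}.
\]
Jensen's inequality also gives $\norm{Z_t}_{L^{3/2}}\ge|Z_s|$. Therefore $\norm{Z_t}_{L^{3/2}}\gtrsim|Z_s|+\sqrt t\gtrsim\norm{Z_t}_{L^2}$. By H\"older's inequality, $|Z_t|\ge\frac12\norm{Z_t}_{L^{3/2}}$ with conditional probability bounded away from zero. So $\Prob\{|Z_t|\ge\alpha\sqrt t\mid\F_s\}\ge\alpha$ for some $\alpha>0$.

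Let $X_j$ be the fraction of $t\in[2^j,2^{j+1})$ with $|Z_t|\ge\alpha\sqrt t$. Since $w_s^2=o(s)$, eventually $\E[X_j\mid\F_{2^{j-1}}]\ge\alpha$. The variables $X_j-\E[X_j\mid\F_{2^{j-1}}]$ are bounded martingale differences along even $j$ and along odd $j$, so their averages tend to zero. Summing over the dyadic intervals contained in $[m,m^2)$ proves the lemma.
\end{proof}

\section{Filter Estimates}\label{app:filters}
Let $c$ be a real polynomial with $|c|=1$ and degree at most $K$. For $0<\rho<1$, define the real polynomial
\[
 c_\rho(z)\triangleq\prod_{\rho\le|\alpha|\le2}(1-z/\alpha),
\]
where $\alpha$ runs over the zeros of $c$ with multiplicity. Constants $C_K$ depend only on $K$.

\begin{lemma}\label{lem:factor}
Let $x_t=0$ for $t<0$, and let $\norm\cdot_n$ be either $\norm\cdot_{2,n}$ or $\norm\cdot_{\infty,n}$. For $m\le n$,
\[
 \norm{c_\rho(z)x}_m\le\frac{C_K}{\rho^K(1-\rho)^K}\Bigl(\norm{c(z)x}_n+\rho^{(n-m-K)/2}\norm x_n\Bigr).
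\]
\end{lemma}
\begin{proof}
Write $c=a\,c_\rho c_+c_-$, where $a$ is a constant, $c_+=\prod_{|\alpha|>2}(1-z/\alpha)$ and $c_-=\prod_{|\alpha|<\rho}(z-\alpha)$. Every linear factor has norm at most $2/\rho$, so $|a|\ge(\rho/2)^K$. Set $x_t=0$ for $t\ge n$, which changes neither side. Then $c(z)x$ is supported on $[0,n+K)$, and its part on $[n,n+K)$ has norm at most $\norm x_n$.

On two-sided sequences, $c_-$ is inverted by the product of the filters $\sum_{l\ge0}\alpha^lz^{-l-1}$. The coefficients of this product have absolute sum at most $(1-\rho)^{-K}$. Those of $z^{-j}$ with $j\ge n-m$ have absolute sum at most $\rho^{(n-m-K)/2}(1-\sqrt\rho)^{-K}$, and only these connect $[n,n+K)$ to times before $m$. This bounds $\norm{a\,c_\rho c_+x}_m$. Finally, $c_+$ has a causal inverse whose coefficients have absolute sum at most $2^K$.
\end{proof}

\begin{lemma}\label{lem:reproducing}
Let $J\ge2$ be an integer and $\rho=1-1/J$. There is a real polynomial $c'$ with $|c'|\le(4J)^K$ such that $\tilde c\triangleq c'c_\rho$ satisfies $\tilde c(0)=1$, $\deg\tilde c\le KJ$ and $|\tilde c|\le5^K$, and the squares of the coefficients of $1-\tilde c$ sum to at most $C_K/J$.
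\end{lemma}
\begin{proof}
Take the product over the zeros $\alpha$ of $c_\rho$ of
\[
 1-\frac1J\sum_{j=1}^J(z/\alpha)^j=(1-z/\alpha)\cdot\frac1J\sum_{j=1}^J\sum_{i=0}^{j-1}(z/\alpha)^i.
\]
We have $|\alpha|^{-j}\le4$ for $j\le J$. So the second factor on the right has norm at most $4J$. The nonconstant coefficients on the left have absolute sum at most $4$ and Euclidean norm at most $4/\sqrt J$. Expand the product and apply Young's convolution inequality.
\end{proof}

\end{document}
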